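\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Global convergence of mean-field training:\\ a counterexample and a remedy via heavy tails}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The training of a wide two-layer network is described by a mean-field gradient flow. A theorem of Chizat and Bach states that this flow reaches the optimal risk from a well spread initialization, provided that it converges. Whether the proviso can be removed has remained open. We show that it cannot: for a network with quadratic activation, standard Gaussian initialization, finitely many data points and a smooth convex loss, the risk can stay bounded away from the optimum forever. We then give a condition on the initialization alone that replaces the proviso for sigmoidal networks. If the hidden weights are rotation invariant and their norm has infinite mean, the flow reaches the Bayes risk for every bounded data distribution. With the same fixed initialization, early stopped gradient descent is universally consistent, however slowly or quickly the width grows.
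\end{abstract}

\section{Introduction}

Two-layer networks are among the simplest models in which optimization changes the features used for prediction. If the output is an average over the neurons, gradient descent has a limit as the width grows, called the mean-field flow \cite{NS17,CB18,MMN18,RV22,SS20}. The risk is a convex function of the distribution of the neurons. Chizat and Bach \cite{CB18} used this fact to prove a central result of the area: for homogeneous or partially homogeneous models, if the initial neurons cover all directions \emph{and the flow converges}, then its limit is a global minimizer.

The second hypothesis concerns the trajectory, and there is no general way to verify it from the data, the loss and the initialization. Subsequent work has weakened it and carried it over to other models, but has kept it in some form \cite{Woj20,CB20,PN21,BC22}. Guarantees without it are available if the algorithm is changed, for instance by adding noise \cite{MMN18,Chi22b,NWS22}, or if the data have special structure \cite{JMM20,CVB22}. The gap also matters statistically. Universal consistency of networks trained by plain gradient descent has been proved in regimes where the hidden weights hardly move \cite{JLT21,DK24}. In the mean-field scaling, even the population flow was not known to reach the Bayes risk.

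This leaves two questions. Is the convergence hypothesis superfluous? If it is not, can it be replaced by a condition under the control of the user?

We answer the first question in the negative. Our counterexample is a network with quadratic activation and standard Gaussian initialization. Its predictions on part of the data circle forever along a family of saddles. A descent direction is present at all times, and the neurons cover all directions at all times, but no descent direction lasts long enough to be used. To build the example, we first construct a flow with small gradient errors, and then make it exact by adding data points which generate these errors.

We answer the second question in the affirmative for sigmoidal networks with both layers trained. It suffices to draw the hidden weights from a rotation invariant law with infinite mean norm, such as the multivariate Cauchy law. We obtain an excess risk bound for the flow and for gradient descent with finite width and finite data. Global convergence and universal consistency follow.

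Section~\ref{sec:setting} introduces the setting. Section~\ref{sec:main} states the results and compares them with earlier work. Section~\ref{sec:tools} presents the steps of the analysis, and the appendices contain all proofs.

\section{Learning with two-layer networks in the mean-field scaling}\label{sec:setting}

Let $(X,Y)$ have law $P$ on $\R^d\times\mathcal Y$, and let $\ell:\mathcal Y\times\R\to[0,\infty)$ be a measurable loss. We write $\ell'$ for its derivative in the second argument and $|\cdot|$ for the Euclidean norm. One constant $\kappa\ge1$ is used in all assumptions.
\begin{enumerate}
\item[\textbf{(A1)}] \textbf{(Bound):} Almost surely, $|X|\le\kappa$ and $\ell(Y,0)\le\kappa$.
\item[\textbf{(A2)}] \textbf{(Loss):} For every $y$, the function $\ell(y,\cdot)$ is convex and has a $\kappa$-Lipschitz derivative.
\end{enumerate}
This covers the logistic loss, and the squared loss with bounded labels. For a law $Q$ of $(X,Y)$, put $\cL_Q(f)=\E_Q[\ell(Y,f(X))]$. The \emph{population risk} is $\cL=\cL_P$. Its infimum $\cL_*$ over all measurable functions is the \emph{Bayes risk}.

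We index the neurons by a probability space $(\Omega,\nu)$. Given a feature map $\Phi$ and parameters $\theta:\Omega\to\R^p$, the network and the gradient of its risk are
\[
f_\theta(x)=\int\Phi(\theta(\omega),x)\,\nu(d\omega),\qquad
G_Q(\theta)(\omega)=\E_Q\big[\ell'(Y,f_\theta(X))\,\nabla\Phi(\theta(\omega),X)\big].
\]
We consider two architectures, where $\tilde x=(x,1)$:
\begin{align*}
\text{quadratic networks:}&\quad \Phi(w,x)=\ip wx^2, && w\in\R^d,\\
\text{sigmoidal networks:}&\quad \Phi((a,w),x)=a\,\sigma(\ip w{\tilde x}), && (a,w)\in\R\times\R^{d+1}.
\end{align*}

\begin{definition}[Training dynamics]\label{def:dyn}
Let the initialization $\theta_0$ be a random variable on $(\Omega,\nu_0)$.
\begin{enumerate}
\item The \emph{mean-field flow} uses $\nu=\nu_0$ and $Q=P$, and solves $\dot\theta_t=-G_Q(\theta_t)$.
\item \emph{Gradient descent} uses the empirical law $\nu$ of $m$ independent draws from $\nu_0$, and the empirical law $Q$ of $n$ independent draws from $P$, the two samples being independent. For a step size $\eta$ with $1/\eta\in\N$, it iterates
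\[
\theta_{t+\eta}=\theta_t-\eta\,G_Q(\theta_t),\qquad t=0,\eta,2\eta,\dots.
\]
\end{enumerate}
In both cases we write $f_t=f_{\theta_t}$.
\end{definition}

The second procedure is ordinary full batch gradient descent on a network of width $m$, with the same learning rate $m\eta$ for all parameters. It involves no noise, penalty or projection. The flow is unique, because $G_Q$ is locally Lipschitz as a function of $\theta-\theta_0$. This holds in $L^2(\nu)$ for quadratic networks with $\theta_0\in L^2(\nu)$, and in $L^\infty(\nu)$ for sigmoidal networks under the assumptions below. Existence for all times is part of the proofs.

\section{Main results and discussion}\label{sec:main}

For sigmoidal networks we need two more assumptions.
\begin{enumerate}
\item[\textbf{(A3)}] \textbf{(Sigmoid):} The activation $\sigma$ is nondecreasing, with limits $\sigma_-<\sigma_+$ at $-\infty$ and $+\infty$. Both $\sigma$ and $\sigma'$ are bounded by $\kappa$ in absolute value, $\sigma'$ is $\kappa$-Lipschitz, and $|\sigma(\pm z)-\sigma_\pm|\le\kappa/z$ for $z>0$.
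\item[\textbf{(A4)}] \textbf{(Init):} We have $|a_0|\le1$. Conditionally on some event $\Omega'\subset\Omega$ of positive probability, the law of $w_0$ is rotation invariant.
\end{enumerate}
The logistic function, $\tanh$, $\operatorname{erf}$ and $\arctan$ satisfy \textbf{(Sigmoid)}. The initialization enters our bounds only through the truncated mean
\[
W(t)=\E_{\nu_0}\big[\rho\,\mathbf 1\{\rho\le t\}\big],\qquad\text{where }\rho=|w_0|\,\mathbf 1_{\Omega'}.
\]

\begin{example}[Initializations with infinite mean]\label{ex:init}
In each of the following cases, $\E\rho=\infty$.
\begin{enumerate}
\item[(a)] \textbf{(Cauchy):} If $w_0$ is a standard Gaussian vector divided by an independent standard Gaussian scalar, then $W(t)\asymp\log t$.
\item[(b)] \textbf{(Student):} If $w_0$ has the multivariate Student law with $\beta\in(0,1)$ degrees of freedom, then $W(t)\asymp t^{1-\beta}$.
\item[(c)] \textbf{(Mixtures):} If $w_0$ is drawn from (a) or (b) with an arbitrarily small positive probability, and otherwise from any law, the order of $W(t)$ is unchanged.
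\end{enumerate}
\end{example}

\subsection{Formulation of main results}

We begin with the negative result.

\begin{theorem}[Failure of global convergence]\label{thm:counter}
Let $d=225$. There are a finitely supported law $P$, a loss which is $C^\infty$ and Lipschitz in its second argument and satisfies \textbf{(Loss)}, a quadratic network $f^\circ$ of finite width and a number $\Delta>0$ with the following property. For every initialization with $\E[w_0w_0^\top]=I$, the mean-field flow of the quadratic network satisfies
\[
\cL(f_t)\ge\cL(f^\circ)+\Delta\qquad\text{for all }t\ge0.
\]
\end{theorem}

The theorem applies to the standard Gaussian law. It also applies to the uniform law on the sphere of radius $\sqrt d$, which is the basic example of an initialization allowed in Theorem~3.3 of \cite{CB18}. The feature map is a $2$-homogeneous polynomial, and the risk is a smooth convex function of finitely many predictions, with bounded and Lipschitz gradient. The hypothesis of that theorem which fails here is the convergence of the flow. Without it, even the convergence of the risk to its infimum is false.

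For the positive result, let $\pi$ be the uniform law on the unit sphere of $\R^{d+1}$. For a unit vector $u$, let $H_u(x)=\sigma_+$ if $\ip u{\tilde x}>0$, and $H_u(x)=\sigma_-$ otherwise. We compare the network with the functions
\[
g_c(x)=\int c(u)H_u(x)\,\pi(du),\qquad c\text{ bounded and measurable}.
\]
From now on, $C$ denotes a constant that depends only on $\kappa$ and $d$ and may change from line to line.

\begin{theorem}[Excess risk]\label{thm:risk}
Consider a sigmoidal network under \textbf{(Bound)}, \textbf{(Loss)}, \textbf{(Sigmoid)} and \textbf{(Init)}. Let $T\in\N$ and let $c$ be bounded and measurable.
\begin{enumerate}
\item[(i)] The mean-field flow satisfies
\[
\cL(f_T)-\cL(g_c)\le C\,\frac{1+\|c\|_\infty}{W(T)^{1/5}}.
\]
\item[(ii)] There is $\eta_0\in(0,1]$, depending only on $\kappa$ and $d$, such that gradient descent with $\eta\le\eta_0/T$ satisfies
\[
\E\,\cL(f_T)-\cL(g_c)\le C\,\frac{1+\|c\|_\infty}{W(\min\{T,m\})^{1/5}}+C\,\frac{T}{\sqrt n}.
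\]
If $|\ell'|\le\kappa$, the last term can be replaced by $C\sqrt{T/n}$.
\end{enumerate}
\end{theorem}

The functions $g_c$ are dense in $L^2(P_X)$ for every input law $P_X$, which leads to the following consequence.

\begin{corollary}[Global convergence and universal consistency]\label{cor:consistent}
In the setting of Theorem~\ref{thm:risk}, suppose that $\E\rho=\infty$.
\begin{enumerate}
\item[(i)] The mean-field flow satisfies $\cL(f_t)\to\cL_*$ as $t\to\infty$.
\item[(ii)] Let $m_n\to\infty$, $T_n\to\infty$, $\eta_nT_n\to0$ and $T_n=o(\sqrt n)$. Then gradient descent satisfies $\E\,\cL(f_{T_n})\to\cL_*$. If $|\ell'|\le\kappa$, it is enough that $T_n=o(n)$.
\end{enumerate}
\end{corollary}

The proofs are in Appendix~\ref{app:main}. The corollary needs no density of the inputs, no regularity of the target, no minimizer and no assumption on the trajectory. The law of the initialization is the same for all $P$, $n$ and $m$, and the width is not tied to the sample size or the horizon.

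Theorem~\ref{thm:risk} also gives rates. Suppose that the loss is Lipschitz and that some $g_c$ is Bayes optimal. With Example~\ref{ex:init}(b) and $m\ge T\asymp n^{5/(7-2\beta)}$, the expected excess risk is $O(n^{-(1-\beta)/(7-2\beta)})$. We do not claim that this exponent is optimal.

\begin{remark}[Scope]\label{rem:scope}
The two theorems concern different architectures. They do not decide whether sigmoidal or ReLU networks, with both layers trained from a fixed Gaussian law, always reach the optimal risk on regular data. In Theorem~\ref{thm:counter}, the loss is built around the trajectory and some weights grow without bound. We make no claim there about the squared or logistic loss, or about finite width at infinite time. In Theorem~\ref{thm:risk}, typical neurons are free to move, but the bound is certified by rare ones with large weights. It therefore does not quantify an advantage of feature learning over kernel methods.
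\end{remark}

\subsection{Discussion of related work}

{\bf Conditional convergence theorems.}
The closest work is \cite{CB18}, which treats $2$-homogeneous models in Theorem~3.3 and models such as sigmoidal networks in Theorem~3.5. Both statements assume that the law of the neurons converges in Wasserstein distance. The argument shows that some neurons escape from any neighborhood of a suboptimal limit. For ReLU networks, Wojtowytsch \cite{Woj20} replaces convergence of the law by convergence of the potential that drives the neurons. Related hypotheses appear in \cite{CB20,PN21}, and \cite{BC22} gives a survey. Theorem~\ref{thm:counter} shows that the general theory needs some additional hypothesis. Corollary~\ref{cor:consistent} provides one for sigmoidal networks that can be checked before training. Our initial laws have no second moment, so they lie outside the Wasserstein setting of \cite{CB18}, and our proof does not use an escape argument.

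{\bf Unconditional results.}
With independent noise on the neurons, the dynamics minimize an entropy regularized risk \cite{MMN18,Chi22b,NWS22}; see \cite{SWLS26} for a recent statistical analysis. Other results add new neurons during training \cite{WLLM19}, or move the positions of the neurons sufficiently slowly compared with their masses \cite{Chi22a}. For the unmodified dynamics, there are guarantees for particular problems, such as concave targets with localized features \cite{JMM20} or samples no larger than the input dimension \cite{CVB22}. We keep the algorithm, allow all bounded data, and choose only the initial law.

{\bf Consistency of trained networks.}
Ji, Li and Telgarsky \cite{JLT21} prove consistency of early stopped ReLU networks near their initialization. Braun, Kohler, Langer and Walk \cite{BKLW24} and Drews and Kohler \cite{DK24} analyze sigmoidal networks whose inner weights are initialized at a scale growing with $n$. The idea that such neurons act as nearly fixed threshold features is present in those two papers. In our setting the initial law is fixed, and we do not show that any particular neuron stays in place. Instead, neurons of all sizes share one finite energy budget, and infinite mean prevents all scales from moving. The use of concentration on a ball that an unconstrained gradient path does not leave is familiar from convex learning, see e.g.\ \cite{SMR21}.

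{\bf Negative results.}
ReLU networks can fail at large width when the biases start at zero \cite{HS22}, or when a small initialization and the kink of the activation make the neurons lose some directions \cite{BF25}. In Theorem~\ref{thm:counter} everything is smooth, and a Gaussian initialization remains a nondegenerate Gaussian at all times. Smooth gradient flows that spiral forever are classical \cite{PdM82}, and Bolte and Pauwels \cite{BP22} design smooth convex objectives around prescribed pathological behavior. We follow this philosophy. The additional difficulty is that the trajectory must keep a suboptimal value in a model without spurious local minima \cite{DL18}.

\section{From the motion of the neurons to the risk}\label{sec:tools}

This section gives the intermediate statements behind both theorems. They are proved in Appendix~\ref{app:tools}.

\subsection{An inexact flow around a circle of saddles}

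A quadratic network depends on its neurons only through their second moment matrix. We therefore study the equation
\begin{equation}\label{eq:matrixflow}
\dot M_t=-\nabla\Psi(M_t)M_t-M_t\nabla\Psi(M_t),\qquad M_0=I,
\end{equation}
for a convex function $\Psi$ of a symmetric matrix. Matrices carry the Frobenius inner product and norm, and $\oplus$ denotes a block diagonal sum. We call $\varphi:\R\to[0,\infty)$ \emph{admissible} if it is convex and $C^\infty$, and $\varphi'$ and $\varphi''$ are bounded.

The construction starts from two trigonometric polynomials and two vectors:
\begin{align*}
\psi(\alpha)&=\cos\alpha+\cos2\alpha, & v(\alpha)&=(2,\psi(\alpha))^\top,\\
h(\alpha)&=1-4\cos\alpha-4\cos2\alpha, & v_\perp(\alpha)&=(-\psi(\alpha),2)^\top.
\end{align*}
For $\vartheta\in\R$ and $\alpha_k=\vartheta+2\pi k/7$, define the $14\times14$ matrices
\[
\bar\Sigma(\vartheta)=\frac15\bigoplus_{k=1}^7v(\alpha_k)v(\alpha_k)^\top,\qquad
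\bar S(\vartheta)=\bigoplus_{k=1}^7h(\alpha_k)\,v_\perp(\alpha_k)v_\perp(\alpha_k)^\top.
\]
Since $\bar S(\vartheta)\bar\Sigma(\vartheta)=0$, the point $\bar\Sigma(\vartheta)$ is stationary for any objective whose gradient there is $\bar S(\vartheta)$. The first lemma provides a convex objective with these gradients, up to a multiple of the identity.

\begin{lemma}[A circle of saddles]\label{lem:circle}
We have $\tr\bar\Sigma(\vartheta)=7$. There are positive definite matrices $A_1,\dots,A_{13}$, an admissible $\varphi$ and $\gamma\in\R$ such that $F(\Sigma)=\sum_{j=1}^{13}\varphi(\ip{A_j}\Sigma)$ satisfies
\[
\nabla F(\bar\Sigma(\vartheta))=\bar S(\vartheta)+\gamma I\qquad\text{for all }\vartheta.
\]
The value $\bar F=F(\bar\Sigma(\vartheta))$ does not depend on $\vartheta$, and $F(\Sigma^\circ)<\bar F$ for some $\Sigma^\circ\succeq0$ with trace $7$.
\end{lemma}

The eigenvalue of $\bar S(\vartheta)$ in the direction $v_\perp(\alpha_k)$ is $\lambda(\alpha_k)$, where $\lambda=h\,(4+\psi^2)$. At every $\vartheta$, some of these seven eigenvalues are negative. However, the mean of $\lambda$ over a period is positive. A path that keeps moving around the circle can thus contract all seven directions on average. Small gradient errors are enough to keep it moving. In this subsection and its proofs, we abbreviate $s=1/(1+t)$.

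\begin{lemma}[Inexact flow]\label{lem:inexact}
There are smooth paths of symmetric matrices $\Sigma_t\succ0$ and $E_t$, and a number $B>0$, such that $\Sigma_0=I$, $\tr\Sigma_t=7(1+s)$, $F(\Sigma_t)\to\bar F$, and for all $t\ge0$,
\begin{gather}
\dot\Sigma_t=-S_t\Sigma_t-\Sigma_tS_t,\qquad S_t=\nabla F(\Sigma_t)-\gamma I+E_t,\label{eq:inexact}\\
\|\dot\Sigma_t\|\le Bs,\qquad\|E_t\|\le Bs,\qquad\|\dot E_t\|\le Bs^2.\label{eq:errors}
\end{gather}
\end{lemma}

It remains to generate the errors $E_t$ from a fixed convex objective. We add one coordinate that grows fast enough to act as a clock. Each entry of $E_t$ has bounded variation, so it is a difference of increasing functions of time. An increasing function of time, read off the clock, is the derivative of a convex loss.

\begin{proposition}[Exact flow]\label{prp:exact}
There are positive semidefinite $15\times15$ matrices $\Gamma_1,\dots,\Gamma_N$ and $M^\circ$, and admissible functions $\varphi_1,\dots,\varphi_N$, such that for $\Psi(M)=\sum_{i=1}^N\varphi_i(\ip{\Gamma_i}M)$ the solution of \eqref{eq:matrixflow} exists for all times and satisfies $\inf_{t\ge0}\Psi(M_t)>\Psi(M^\circ)$.
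\end{proposition}

In particular, gradient flow on the square factorization $U\mapsto\Psi(UU^\top)$ of a smooth convex problem can miss the optimal value when started at the identity.

\subsection{Neurons with large weights}

We treat the flow and gradient descent together. For gradient descent, interpolate $\theta_t$ linearly and put $\underline t=\eta\lfloor t/\eta\rfloor$. For the flow, put $\underline t=t$. Then $\dot\theta_t=-G_Q(\theta_{\underline t})$ for almost every $t$. Define the residual, its time average and the energy of a neuron by
\[
r_t(x,y)=\ell'(y,f_{\underline t}(x)),\qquad
\bar r_D=\frac1D\int_0^Dr_t\,dt,\qquad
e(\omega)=\int_0^T|\dot\theta_t(\omega)|^2\,dt.
\]
We write $\ip\cdot\cdot_Q$ and $\|\cdot\|_Q$ for the inner product and norm of $L^2(Q)$. The next two lemmas are deterministic and hold under the assumptions of Theorem~\ref{thm:risk}.

\begin{lemma}[Energy and risk]\label{lem:energy}
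For $t\le T$, we have $\cL_Q(f_{\underline t})\le C$ and $\|r_t\|_Q\le C$. Moreover, $\int e\,d\nu\le C$ and $\int|a_T|\,d\nu\le C\sqrt T$. For every bounded measurable $g$ and every integer $1\le D\le T$,
\begin{equation}\label{eq:regret}
\cL_Q(f_T)-\cL_Q(g)\le\frac CD-\ip{\bar r_D}g_Q.
\end{equation}
\end{lemma}

It thus suffices to show that some averaged residual is nearly orthogonal to the thresholds $H_u$. A neuron with large hidden weights records this correlation in its output weight, unless it spends much energy.

\begin{lemma}[Correlation with a threshold]\label{lem:probe}
Let $1\le D\le T$ and $\delta\in(0,1]$. Consider a neuron $\omega$ with $|w_0|\ge D$ and direction $u=w_0/|w_0|$. With $q_\delta(u)=Q(|\ip u{\tilde X}|\le2\delta|\tilde X|)$,
\[
|\ip{\bar r_D}{H_u}_Q|\le C\Big(\frac{e(\omega)}{D\delta^2}+\delta+\frac1{D\delta}+\sqrt{q_\delta(u)}\Big).
\]
\end{lemma}

These lemmas explain the role of the mean. If the risk stayed above the Bayes risk, the neurons of size about $D$ would need an average energy of order $D$, for every large $D$. The total energy would then be at least of order $\E\rho$, whereas Lemma~\ref{lem:energy} bounds it by a constant.

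\section{Conclusion}

We have shown that a well spread initialization does not guarantee global convergence of the mean-field flow, even for smooth features, a smooth convex loss and Gaussian weights. For sigmoidal networks, a rotation invariant initialization with infinite mean does guarantee it, and makes early stopped gradient descent universally consistent. The main remaining question is the one in Remark~\ref{rem:scope}, namely Gaussian initialization with trained output weights. It would also be useful to know whether failure can occur for the squared loss, or along a bounded trajectory.

\begin{thebibliography}{WLLM19}\small
\bibitem[BC22]{BC22} F.~Bach and L.~Chizat. Gradient descent on infinitely wide neural networks: global convergence and generalization. \emph{Proc.\ International Congress of Mathematicians}, 2022.
\bibitem[BF25]{BF25} E.~Boursier and N.~Flammarion. Early alignment in two-layer networks training is a two-edged sword. \emph{JMLR}, 2025.
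\bibitem[BKLW24]{BKLW24} A.~Braun, M.~Kohler, S.~Langer and H.~Walk. Convergence rates for shallow neural networks learned by gradient descent. \emph{Bernoulli}, 2024.
\bibitem[BLM13]{BLM13} S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem[BP22]{BP22} J.~Bolte and E.~Pauwels. Curiosities and counterexamples in smooth convex optimization. \emph{Math.\ Programming}, 2022.
\bibitem[CB18]{CB18} L.~Chizat and F.~Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. \emph{NeurIPS}, 2018.
\bibitem[CB20]{CB20} L.~Chizat and F.~Bach. Implicit bias of gradient descent for wide two-layer neural networks trained with the logistic loss. \emph{COLT}, 2020.
\bibitem[Chi22a]{Chi22a} L.~Chizat. Sparse optimization on measures with over-parameterized gradient descent. \emph{Math.\ Programming}, 2022.
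\bibitem[Chi22b]{Chi22b} L.~Chizat. Mean-field Langevin dynamics: exponential convergence and annealing. \emph{TMLR}, 2022.
\bibitem[CVB22]{CVB22} Z.~Chen, E.~Vanden-Eijnden and J.~Bruna. On feature learning in neural networks with global convergence guarantees. \emph{ICLR}, 2022.
\bibitem[DK24]{DK24} S.~Drews and M.~Kohler. On the universal consistency of an over-parametrized deep neural network estimate learned by gradient descent. \emph{Ann.\ Inst.\ Statist.\ Math.}, 2024.
\bibitem[DL18]{DL18} S.~Du and J.~Lee. On the power of over-parametrization in neural networks with quadratic activation. \emph{ICML}, 2018.
\bibitem[HS22]{HS22} D.~Holzm\"uller and I.~Steinwart. Training two-layer ReLU networks with gradient descent is inconsistent. \emph{JMLR}, 2022.
\bibitem[JLT21]{JLT21} Z.~Ji, J.~Li and M.~Telgarsky. Early-stopped neural networks are consistent. \emph{NeurIPS}, 2021.
\bibitem[JMM20]{JMM20} A.~Javanmard, M.~Mondelli and A.~Montanari. Analysis of a two-layer neural network via displacement convexity. \emph{Ann.\ Statist.}, 2020.
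\bibitem[MMN18]{MMN18} S.~Mei, A.~Montanari and P.-M.~Nguyen. A mean field view of the landscape of two-layer neural networks. \emph{PNAS}, 2018.
\bibitem[NS17]{NS17} A.~Nitanda and T.~Suzuki. Stochastic particle gradient descent for infinite ensembles. arXiv:1712.05438, 2017.
\bibitem[NWS22]{NWS22} A.~Nitanda, D.~Wu and T.~Suzuki. Convex analysis of the mean field Langevin dynamics. \emph{AISTATS}, 2022.
\bibitem[PdM82]{PdM82} J.~Palis and W.~de Melo. \emph{Geometric Theory of Dynamical Systems}. Springer, 1982.
\bibitem[PN21]{PN21} H.~T.~Pham and P.-M.~Nguyen. Global convergence of three-layer neural networks in the mean field regime. \emph{ICLR}, 2021.
\bibitem[RV22]{RV22} G.~Rotskoff and E.~Vanden-Eijnden. Trainability and accuracy of artificial neural networks: an interacting particle system approach. \emph{Comm.\ Pure Appl.\ Math.}, 2022.
\bibitem[SMR21]{SMR21} B.~Stankewitz, N.~M\"ucke and L.~Rosasco. From inexact optimization to learning via gradient concentration. arXiv:2106.05397, 2021.
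\bibitem[SS20]{SS20} J.~Sirignano and K.~Spiliopoulos. Mean field analysis of neural networks: a law of large numbers. \emph{SIAM J.\ Appl.\ Math.}, 2020.
\bibitem[SWLS26]{SWLS26} Z.~Shang, T.~Wakayama, G.~Lecu\'e and T.~Suzuki. The geometry of statistical feature learning in mean-field Langevin dynamics. arXiv:2606.31429, 2026.
\bibitem[WLLM19]{WLLM19} C.~Wei, J.~Lee, Q.~Liu and T.~Ma. Regularization matters: generalization and optimization of neural nets v.s.\ their induced kernel. \emph{NeurIPS}, 2019.
\bibitem[Woj20]{Woj20} S.~Wojtowytsch. On the convergence of gradient descent training for two-layer ReLU-networks in the mean field regime. arXiv:2005.13530, 2020.
\end{thebibliography}

\appendix

\section{Appendix: Proofs for Section~\ref{sec:main}}\label{app:main}

\begin{proof}[\textbf{Proof of Theorem}~\ref{thm:counter} (Failure of global convergence)]
Take $\Gamma_i$, $\varphi_i$, $\Psi$, $M_t$ and $M^\circ$ from Proposition~\ref{prp:exact}, and identify $\R^{225}$ with the $15\times15$ matrices. Let $O$ be a uniformly random signed permutation matrix. Distinct entries of $O$ are uncorrelated, and each has second moment $1/15$. Hence $\E[\ip ZO\,O]=Z/15$ for every matrix $Z$. Let $Y$ be uniform on $\{1,\dots,N\}$ and independent of $O$, and put
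\[
X=\Gamma_Y^{1/2}O,\qquad\ell(i,z)=\tfrac{15N}2\,\varphi_i(z).
\]
Then $XX^\top=\Gamma_Y$ and $\E[\ip wX\,X\mid Y]=\Gamma_Yw/15$.

Consider neurons $w=Uw_0$, with a fixed $15\times15$ matrix $U$. Since $w_0$ has identity second moment in $\R^{225}$, the network satisfies
\[
f(X)=\int\ip{w_0}{U^\top X}^2\,d\nu_0=\|U^\top X\|^2=\ip{\Gamma_Y}{UU^\top}.
\]
Its risk is therefore $\frac{15N}2\Psi(UU^\top)$, and the gradient at the neuron $w$ is
\[
\E\big[\ell'(Y,f(X))\,2\ip wX\,X\big]=\sum_{i=1}^N\varphi_i'(\ip{\Gamma_i}{UU^\top})\,\Gamma_iw=\nabla\Psi(UU^\top)\,w.
\]
Let $U_t$ solve the linear equation $\dot U_t=-\nabla\Psi(M_t)U_t$ with $U_0=I$. Then $U_tU_t^\top$ and $M_t$ solve the same linear initial value problem, so they are equal. Thus $w_t=U_tw_0$ is the mean-field flow, and $\cL(f_t)=\frac{15N}2\Psi(M_t)$.

Finally, let $f^\circ$ be the network obtained with $U=(M^\circ)^{1/2}$ when $w_0$ is uniform on the $225$ coordinate vectors multiplied by $15$. Its risk is $\frac{15N}2\Psi(M^\circ)$, and Proposition~\ref{prp:exact} gives the claim.
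\end{proof}

\begin{proof}[\textbf{Proof of Theorem}~\ref{thm:risk} (Excess risk)]
For the flow, put $m=\infty$. Let $T'=\min\{T,m\}$, $W=W(T')$ and $b=\|c\|_\infty$. We first show that
\begin{equation}\label{eq:train}
\E\,\cL_Q(f_T)-\cL(g_c)\le C(1+b)W^{-1/5}.
\end{equation}
If $W\le4$, this follows from $\cL_Q(f_T)\le C$. Assume $W>4$.

\emph{Step 1: Groups of neurons.} Define the disjoint sets
\[
\Omega_k=\{2^k\le\rho<2^{k+1}\}\cap\{W/2\le\rho\le T'\},\qquad p_k=\nu_0(\Omega_k),
\]
and keep only the indices with $p_k>0$. For these, $1<W/4<2^k\le T'$. Moreover,
\[
Z:=\sum_kp_k2^k\ge\tfrac12\,\E\big[\rho\,\mathbf 1\{W/2\le\rho\le T'\}\big]\ge W/4.
\]
By \textbf{(Init)}, the direction $u=w_0/|w_0|$ has law $\pi$ under $\nu_0(\,\cdot\mid\Omega_k)$. Put
\[
g_k=\frac1{p_k}\int_{\Omega_k}c(u)H_u\,d\nu.
\]
For the flow, $g_k=g_c$. For gradient descent, $g_k(x)$ is an average of $m$ independent variables with mean $g_c(x)$ and second moment at most $\kappa^2b^2/p_k$. Since $\nu$ and $Q$ are independent, in both cases
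\begin{equation}\label{eq:variance}
\E\|g_k-g_c\|_Q^2\le\frac{\kappa^2b^2}{mp_k}.
\end{equation}

\emph{Step 2: One inequality for each group.} Let $\delta\in(0,1]$. Apply \eqref{eq:regret} with $g=g_c$ and $D=2^k$, write $g_c=g_k+(g_c-g_k)$, and use Lemma~\ref{lem:probe} on $\Omega_k$. This gives
\[
\cL_Q(f_T)-\cL_Q(g_c)\le\frac C{2^k}+C\|g_k-g_c\|_Q
+\frac{Cb}{p_k}\int_{\Omega_k}\Big(\frac e{2^k\delta^2}+\delta+\frac1{2^k\delta}+\sqrt{q_\delta(u)}\Big)d\nu.
\]

\emph{Step 3: Averaging.} Multiply by the weights $p_k2^k/Z$, sum over $k$ and take expectations. The first term contributes at most $C/W$. By Jensen's inequality and \eqref{eq:variance}, the second contributes at most
\[
Cb\Big(\sum_k\frac{2^k}{mZ}\Big)^{1/2}\le Cb\Big(\frac{8T'}{mW}\Big)^{1/2}\le\frac{Cb}{\sqrt W}.
\]
Since the groups are disjoint, the energy terms sum to at most
\[
\frac{Cb}{Z\delta^2}\int e\,d\nu\le\frac{Cb}{W\delta^2}.
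\]
For every unit vector $z$, we have $\pi(|\ip uz|\le2\delta)\le C\delta$. Hence $\int\sqrt{q_\delta}\,d\pi\le C\sqrt\delta$ for every $Q$. The remaining terms thus contribute at most $Cb(\delta+1/(W\delta)+\sqrt\delta)$ in expectation. As $\E\,\cL_Q(g_c)=\cL(g_c)$, the choice $\delta=W^{-2/5}$ proves \eqref{eq:train}, and with it part (i).

\emph{Step 4: Generalization.} We use three standard facts, see \cite[Chapters 11 and 13]{BLM13}. The expected one-sided uniform deviation over a class is at most twice its Rademacher complexity. Composition with $\Lambda$-Lipschitz functions multiplies this complexity by at most $\Lambda$. The indicators of halfspaces in $\R^d$, together with their negatives, have Rademacher complexity at most $C/\sqrt n$.

By \textbf{(Sigmoid)}, $\sigma(z)=\sigma_-+\int\mathbf 1\{z>z'\}\sigma'(z')\,dz'$, where $\sigma'\ge0$ has integral at most $2\kappa$. By Lemma~\ref{lem:energy}, $f_T$ therefore belongs to the fixed class of signed mixtures of halfspace indicators, including the constant $1$, with total weight at most $C\sqrt T$. This class has Rademacher complexity at most $C\sqrt{T/n}$, and its members are bounded by $C\sqrt T$. On that range the loss is $C\sqrt T$-Lipschitz, by \textbf{(Bound)}, \textbf{(Loss)} and \eqref{eq:self} below. It is $\kappa$-Lipschitz if $|\ell'|\le\kappa$. Hence $\E[\cL(f_T)-\cL_Q(f_T)]$ is at most $CT/\sqrt n$, or $C\sqrt{T/n}$ respectively. Adding \eqref{eq:train} proves (ii).
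\end{proof}

\begin{proof}[\text{\textbf{Proof of Corollary}~\ref{cor:consistent} (Global convergence and universal consistency)}]
We have $W(t)\to\infty$, and the risk is nonincreasing along the flow. By Theorem~\ref{thm:risk}, it suffices to prove $\inf_c\cL(g_c)=\cL_*$.

If $f$ has finite risk, then $\cL(f\mathbf 1\{|f|\le k\})\to\cL(f)$ by dominated convergence. By \textbf{(Bound)} and \textbf{(Loss)}, $\cL$ is continuous on $L^2(P_X)$. It remains to show that the linear space of the functions $g_c$ is dense in $L^2(P_X)$.

Let $\zeta\in L^2(P_X)$ be orthogonal to this space. Then $\E[\zeta(X)H_u(X)]=0$ for $\pi$-almost every $u$. We have $H_u(x)-H_{-u}(x)=(\sigma_+-\sigma_-)\operatorname{sign}\ip u{\tilde x}$, with $\operatorname{sign}0=0$. Hence
\[
\E\big[\zeta(X)\operatorname{sign}(\ip zX+z_0)\big]=0\qquad\text{for almost every }(z,z_0)\in\R^d\times\R.
\]
Differentiating in $z_0$ in the sense of distributions shows that, for almost every $z$, the image of the finite signed measure $\zeta\,dP_X$ under $\ip z\cdot$ vanishes. The Fourier transform of $\zeta\,dP_X$ is then zero almost everywhere, and everywhere by continuity. Thus $\zeta=0$.
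\end{proof}

\section{Appendix: Proofs for Section~\ref{sec:tools}}\label{app:tools}

We use two elementary facts. First, the mean of a trigonometric polynomial of degree less than $k$ equals its average over any $k$ equally spaced points of the circle. Second, a smooth function on a compact interval with positive derivative is the restriction of $\varphi'$ for some admissible $\varphi$. Indeed, extend its derivative to a smooth, nonnegative, compactly supported $\varphi''$, with enough mass on either side for $\varphi'$ to take both signs. Then $\varphi$ is bounded below, and adding a constant makes it nonnegative.

\begin{proof}[\textbf{Proof of Lemma}~\ref{lem:circle} (A circle of saddles)]
Write $[\,\cdot\,]$ for the mean over $\alpha\in[0,2\pi]$. From
\[
\psi^2=1+\cos\alpha+\tfrac12\cos2\alpha+\cos3\alpha+\tfrac12\cos4\alpha
\]
we obtain
\begin{equation}\label{eq:means}
[\psi^2]=1,\qquad[h\psi^2]=1-2-1=-2,\qquad[\lambda]=4-2=2.
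\end{equation}
In particular, $\tr\bar\Sigma(\vartheta)=\frac75[4+\psi^2]=7$.

Fix $\phi\in\R$, and put $z=\alpha+\phi/2$ and $p=\cos(\phi/2)$. Then
\begin{align*}
\psi(\alpha+\phi)-\psi(\alpha)&=-2\sin(\phi/2)\,(\sin z+2p\sin2z),\\
(\sin z+2p\sin2z)^2&=\tfrac12+2p^2+2p\cos z-\tfrac12\cos2z-2p\cos3z-2p^2\cos4z.
\end{align*}
The mean of $h(\alpha)$ times the last expression is $\frac12+2p^2-4p^2+\cos\phi=-\frac12$. Therefore
\[
\big[h(\alpha)(\psi(\alpha+\phi)-\psi(\alpha))^2\big]=\cos\phi-1.
\]
The polynomial inside this mean has degree at most $6$, and $\ip{v_\perp(\alpha)}{v(\alpha')}=2(\psi(\alpha')-\psi(\alpha))$. Summing over the seven blocks gives
\begin{equation}\label{eq:kernel}
\ip{\bar S(\vartheta)}{\bar\Sigma(\vartheta')}=\tfrac{28}5\big(\cos(\vartheta-\vartheta')-1\big).
\end{equation}

Expand $\bar S(\vartheta)=\sum_{|l|\le6}\hat S_le^{il\vartheta}$. The even polynomial $K(\vartheta)=(2+\cos\vartheta)^6$ has Fourier coefficients $\hat K_l>0$ for $|l|\le6$. Define the real symmetric matrices
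\[
A(\vartheta)=\mu I+\sum_{|l|\le6}\hat K_l^{-1}\hat S_le^{il\vartheta},
\]
where $\mu$ is so large that all of them are positive definite. Comparing Fourier coefficients in $\vartheta$ in \eqref{eq:kernel}, and using $\tr\bar\Sigma=7$, we find
\[
\ip{A(\vartheta)}{\bar\Sigma(\vartheta')}=b_0+b_1\cos(\vartheta-\vartheta'),\qquad
b_0=7\mu-\frac{28}{5\hat K_0},\quad b_1=\frac{28}{5\hat K_1}>0.
\]
Choose an admissible $\varphi$ with $\varphi'(b_0+b_1y)=(2+y)^6/13$ for $y\in[-1,1]$, and put $A_j=A(2\pi j/13)$. As $\alpha\mapsto K(\alpha-\vartheta)A(\alpha)$ has degree at most $12$,
\[
\nabla F(\bar\Sigma(\vartheta))=\frac1{13}\sum_{j=1}^{13}K\Big(\frac{2\pi j}{13}-\vartheta\Big)A_j
=\big[K(\alpha-\vartheta)A(\alpha)\big]=\bar S(\vartheta)+\mu\hat K_0I.
\]
This is the claimed formula with $\gamma=\mu\hat K_0$.

By \eqref{eq:kernel} and the constancy of the trace, the derivative of $F(\bar\Sigma(\vartheta))$ vanishes. For the same reasons, $\ip{\nabla F(\bar\Sigma(0))}{\bar\Sigma(\pi)-\bar\Sigma(0)}=-56/5<0$. We can thus take $\Sigma^\circ$ on the segment from $\bar\Sigma(0)$ to $\bar\Sigma(\pi)$, close to $\bar\Sigma(0)$.
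\end{proof}

\begin{proof}[\textbf{Proof of Lemma}~\ref{lem:inexact} (Inexact flow)]
\emph{Step 1: The path.} By \eqref{eq:means}, $\lambda-2$ has a periodic primitive $\Lambda$. Fix $\varpi\ge2\|\Lambda\|_\infty$, and put
\[
\vartheta_t=\varpi\log(1+t),\qquad\alpha_k(t)=\vartheta_t+\frac{2\pi k}7,\qquad
\xi_k(t)=\exp\Big(-2\int_0^t\lambda(\alpha_k(t'))\,dt'\Big).
\]
Integration by parts gives
\[
\Big|\int_0^t\big(\lambda(\alpha_k(t'))-2\big)dt'\Big|
=\frac1\varpi\Big|\int_0^t(1+t')\frac{d}{dt'}\Lambda(\alpha_k(t'))\,dt'\Big|
\le\frac{2\|\Lambda\|_\infty(1+t)}\varpi\le1+t.
\]
Hence $\xi_k(t)\le e^{2-2t}$, and the first two derivatives of $\xi_k$ are also $O(e^{-2t})$.

Let $\mathbf e_k(t)$ and $\mathbf n_k(t)$ be the unit vectors along $v(\alpha_k(t))$ and $v_\perp(\alpha_k(t))$. Take a smooth $\chi:\R\to[0,1]$ with $\chi(0)=1$ and $\chi=0$ on $[1,\infty)$. Define
\[
Z_t=\bar\Sigma(\vartheta_t)+\bigoplus_{k=1}^7\xi_k\,\mathbf n_k\mathbf n_k^\top,\qquad
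\Sigma_t=7(1+s)\Big(\chi(t)\frac I{14}+(1-\chi(t))\frac{Z_t}{\tr Z_t}\Big).
\]
Then $\Sigma_t\succ0$, $\Sigma_0=I$ and $\tr\Sigma_t=7(1+s)$. Since $\Sigma_t\succ0$, the first equation in \eqref{eq:inexact} has a unique symmetric solution $S_t$, which is smooth in $t$. We define $E_t$ by the second equation.

\emph{Step 2: The errors.} By smoothness, it suffices to check \eqref{eq:errors} for $t\ge1$. Call a function of $t$ \emph{small} if it is $O(s)$ and its derivative is $O(s^2)$. Since $\dot\vartheta_t=\varpi s$, the product of a small function and a smooth periodic function of $\vartheta_t$ is small. The time derivative of a smooth periodic function of $\vartheta_t$ is small as well.

For $t\ge1$, we have $\Sigma_t=\zeta_tZ_t$ with $\zeta_t=7(1+s)/(7+\sum_k\xi_k)$. Up to an exponentially decaying term with exponentially decaying derivative, $\Sigma_t-\bar\Sigma(\vartheta_t)$ equals $s\bar\Sigma(\vartheta_t)$. It is therefore small. This gives $\dot\Sigma_t=O(s)$ and $F(\Sigma_t)\to\bar F$. It also shows that $\nabla F(\Sigma_t)-\nabla F(\bar\Sigma(\vartheta_t))$ is small, since $F$ is smooth, both paths are bounded, and the derivative of this difference is
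\[
\nabla^2F(\Sigma_t)\,\frac d{dt}\big(\Sigma_t-\bar\Sigma(\vartheta_t)\big)
+\big(\nabla^2F(\Sigma_t)-\nabla^2F(\bar\Sigma(\vartheta_t))\big)\frac d{dt}\bar\Sigma(\vartheta_t)=O(s^2).
\]

By Lemma~\ref{lem:circle}, it remains to show that $S_t-\bar S(\vartheta_t)$ is small. Both matrices are block diagonal, so fix a block and drop its index. The block of $\Sigma_t$ is $x_1\mathbf e\mathbf e^\top+x_2\mathbf n\mathbf n^\top$, with $x_1=\zeta|v|^2/5$ and $x_2=\zeta\xi$. With $\phi=\arctan(\psi/2)$, we have $\dot{\mathbf e}=\dot\phi\,\mathbf n$ and $\dot{\mathbf n}=-\dot\phi\,\mathbf e$. Solving the first equation in \eqref{eq:inexact} in this frame gives the block of $S_t$ as
\[
-\frac{\dot x_1}{2x_1}\mathbf e\mathbf e^\top-\frac{\dot x_2}{2x_2}\mathbf n\mathbf n^\top
-\dot\phi\,\frac{x_1-x_2}{x_1+x_2}\,(\mathbf e\mathbf n^\top+\mathbf n\mathbf e^\top).
\]
The block of $\bar S(\vartheta_t)$ is $\lambda\,\mathbf n\mathbf n^\top$, and $-\dot x_2/(2x_2)=\lambda-\dot\zeta/(2\zeta)$. The functions $\dot\zeta/\zeta$, $\dot x_1/x_1$ and $\dot\phi$ are small. The ratio $(x_1-x_2)/(x_1+x_2)$ is $1+O(e^{-2t})$, with derivative $O(e^{-2t})$. Since $\mathbf e$ and $\mathbf n$ are smooth periodic functions of $\vartheta_t$, the difference of the two blocks is small.
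\end{proof}

\begin{proof}[\textbf{Proof of Proposition}~\ref{prp:exact} (Exact flow)]
\emph{Step 1: The clock.} Let $D_1,\dots,D_J$ be an orthonormal basis of the symmetric $14\times14$ matrices. Then $I\pm D_j\succeq0$ and $\|I\pm D_j\|\le5$. With $B$ from Lemma~\ref{lem:inexact}, put $\varepsilon=1/(8JB)$, $R=12B/\varepsilon$ and
\[
V_t=B(s+2Rs^2),\qquad\tau_t=s^{-1/2}e^{R(1-s)}.
\]
Since $\dot s=-s^2$, we have $\tau_0=1$ and
\begin{equation}\label{eq:clock}
\dot\tau_t=(s/2+Rs^2)\tau_t=4J\varepsilon V_t\tau_t.
\end{equation}
Moreover, $\dot\tau_t=O(s^{1/2})$ and $\dot\tau_t\ge s^{1/2}(\frac12+Rs)(1+R(1-s))\ge Rs^{1/2}/2$.

\emph{Step 2: The losses.} For $j\le J$, define
\[
z_j^\pm(t)=\ip{I\pm D_j}{\Sigma_t}+\varepsilon\tau_t,\qquad
y_j^\pm(t)=-V_t\pm\tfrac12\ip{D_j}{E_t}.
\]
By \eqref{eq:errors},
\[
\dot z_j^\pm\ge6Bs^{1/2}-5Bs\ge Bs^{1/2},\qquad\dot y_j^\pm\ge Bs^2-\tfrac12Bs^2>0.
\]
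Also $\dot z_j^\pm=O(s^{1/2})$, $\dot y_j^\pm=O(s^2)$ and $y_j^\pm=O(s)$. Thus $z_j^\pm$ is an increasing diffeomorphism onto $[z_j^\pm(0),\infty)$, and on this half-line we can prescribe
\[
(\varphi_j^\pm)'(z_j^\pm(t))=y_j^\pm(t).
\]
This derivative is smooth and increases to $0$. The second derivative $\dot y_j^\pm/\dot z_j^\pm$ is positive and bounded. Extend the second derivative to the left as a smooth nonnegative function that vanishes far to the left. Since $|y_j^\pm|\,\dot z_j^\pm=O(s^{3/2})$ is integrable in $t$, we may set $\varphi_j^\pm(z)=-\int_z^\infty(\varphi_j^\pm)'$. This function is admissible and tends to $0$ at $+\infty$.

Next, choose an admissible $\varphi_{\rm tr}$ such that
\[
\varphi_{\rm tr}'(7(1+s))=2JB(s+2Rs^2)-\gamma\qquad\text{for }s\in[0,1].
\]
For a symmetric $15\times15$ matrix $M$ with upper left $14\times14$ block $\Sigma$ and last diagonal entry $\tau$, define
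\[
\Psi(M)=F(\Sigma)+\varphi_{\rm tr}(\tr\Sigma)+\sum_{j=1}^J\sum_\pm\varphi_j^\pm\big(\ip{I\pm D_j}\Sigma+\varepsilon\tau\big).
\]
This has the required form, with the matrices $A_j\oplus0$, $I\oplus0$ and $(I\pm D_j)\oplus\varepsilon$.

\emph{Step 3: The trajectory.} Let $M_t=\Sigma_t\oplus\tau_t$, so that $M_0=I$. The gradient $\nabla\Psi(M_t)$ is block diagonal. Since $\sum_{j,\pm}y_j^\pm(I\pm D_j)=-2JV_tI+E_t$, its upper block is
\[
\nabla F(\Sigma_t)+(2JV_t-\gamma)I-2JV_tI+E_t=S_t.
\]
Its last diagonal entry is $-2J\varepsilon V_t$. By \eqref{eq:inexact} and \eqref{eq:clock}, $M_t$ solves \eqref{eq:matrixflow}. The solution is unique because $\Psi$ is smooth.

Along this solution, $\frac d{dt}\Psi(M_t)=-2\tr(\nabla\Psi\,M_t\nabla\Psi)\le0$. Since $F(\Sigma_t)\to\bar F$, $\tr\Sigma_t\to7$ and $z_j^\pm(t)\to\infty$, we obtain
\[
\inf_{t\ge0}\Psi(M_t)=\bar F+\varphi_{\rm tr}(7).
\]
On the other hand, $\Psi(\Sigma^\circ\oplus\tau)\to F(\Sigma^\circ)+\varphi_{\rm tr}(7)$ as $\tau\to\infty$, and this limit is strictly smaller by Lemma~\ref{lem:circle}. Take $M^\circ=\Sigma^\circ\oplus\tau$ with $\tau$ large.
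\end{proof}

\begin{proof}[\textbf{Proof of Lemma}~\ref{lem:energy} (Energy and risk)]
Write $\mathcal J(\theta)=\cL_Q(f_\theta)$, and let $\|\cdot\|$ be the norm of $L^2(\nu)$. A nonnegative function on $\R$ with $\kappa$-Lipschitz derivative satisfies
\begin{equation}\label{eq:self}
\ell'(y,z)^2\le2\kappa\,\ell(y,z).
\end{equation}
Hence $\|r_t\|_Q^2\le2\kappa\mathcal J(\theta_{\underline t})$. Also $\mathcal J(\theta_0)\le C$, because $|f_0|\le\kappa$.

Along the flow, $\frac d{dt}\mathcal J(\theta_t)=-\|\dot\theta_t\|^2$. So the risk is nonincreasing, $\|r_t\|_Q\le C$ and $\int e\,d\nu\le C$. Furthermore, $|\dot a_t|\le C$ and $|\dot w_t|\le C|a_t|$ for every neuron, so the flow exists for all times.

For gradient descent, consider an increment $\xi=(\xi_a,\xi_w)$. We have
\[
f_{\theta+\xi}(x)-f_\theta(x)=\int\xi_a\,\sigma(\ip{w+\xi_w}{\tilde x})
+a\big(\sigma(\ip{w+\xi_w}{\tilde x})-\sigma(\ip w{\tilde x})\big)\,d\nu.
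\]
This is at most $C(1+\|a\|)\|\xi\|$ in absolute value, and it differs from its linearization in $\xi$ by at most $C(1+\|a\|_\infty)\|\xi\|^2$. By \textbf{(Loss)} and \eqref{eq:self}, whenever $\mathcal J(\theta)\le\mathcal J(\theta_0)$,
\begin{equation}\label{eq:taylor}
\mathcal J(\theta+\xi)\le\mathcal J(\theta)+\ip{G_Q(\theta)}\xi+C\big(1+\|a\|_\infty+\|a\|^2\big)\|\xi\|^2.
\end{equation}
We show by induction that every step before time $T$ satisfies
\begin{equation}\label{eq:descent}
\mathcal J(\theta_{t+\eta})\le\mathcal J(\theta_t)-\tfrac\eta2\|G_Q(\theta_t)\|^2.
\end{equation}
Suppose this holds for all steps before time $t$. Then the risk is at most $\mathcal J(\theta_0)$ at all iterates up to time $t$, so $\|a_t\|_\infty\le1+CT$. Summing \eqref{eq:descent} and using the Cauchy--Schwarz inequality gives $\|\theta_t-\theta_0\|^2\le2T\mathcal J(\theta_0)$. The coefficient of $\|\xi\|^2$ in \eqref{eq:taylor} at $\theta=\theta_t$ is thus at most $CT$, with $C$ independent of $\eta_0$. Taking $\xi=-\eta G_Q(\theta_t)$ proves \eqref{eq:descent} at time $t$ if $\eta_0$ is small enough. Consequently the risk is nonincreasing along the iterates, $\|r_t\|_Q\le C$ and $\int e\,d\nu\le2\mathcal J(\theta_0)$.

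In both cases $|a_T|\le1+\sqrt{Te}$, which yields $\int|a_T|\,d\nu\le C\sqrt T$.

Finally, the network is linear in $a$, so $\ip{r_t}{f_{\underline t}}_Q=-\int a_{\underline t}\,\dot a_t\,d\nu$. With $\eta=0$ for the flow, it follows that
\[
\int_0^D\ip{r_t}{f_{\underline t}}_Q\,dt=\frac{\|a_0\|^2-\|a_D\|^2}2+\frac\eta2\int_0^D\|\dot a_t\|^2dt\le C.
\]
By monotonicity of the risk and convexity of the loss, $\cL_Q(f_T)-\cL_Q(g)\le\ip{r_t}{f_{\underline t}-g}_Q$ for $t\le D$. Averaging over $t\in[0,D]$ proves \eqref{eq:regret}.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma}~\ref{lem:probe} (Correlation with a threshold)]
The left-hand side is at most $C$ by Lemma~\ref{lem:energy}, so we may assume $e(\omega)\le D\delta^2$. Then
\[
|\theta_t(\omega)-\theta_0(\omega)|\le\sqrt{D\,e(\omega)}\le D\delta\qquad\text{for all }t\le D.
\]
Let $x$ satisfy $|\ip u{\tilde x}|>2\delta|\tilde x|$. Since $|w_0|\ge D$ and $|\tilde x|\ge1$, the number $\ip{w_t}{\tilde x}$ has the sign of $\ip u{\tilde x}$ and absolute value at least $D\delta$. By \textbf{(Sigmoid)},
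\[
\big\|\sigma(\ip{w_t}{\tilde X})-H_u(X)\big\|_Q\le\frac\kappa{D\delta}+2\kappa\sqrt{q_\delta(u)}\qquad\text{for all }t\le D.
\]
The equation for the output weight gives
\[
\Big|\frac1D\int_0^D\big\langle r_t,\sigma(\ip{w_{\underline t}}{\tilde X})\big\rangle_Q\,dt\Big|=\frac{|a_D-a_0|}D\le\delta.
\]
The claim follows from the last two displays and $\|r_t\|_Q\le C$.
\end{proof}

\end{document}
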